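# Stepwise Integer Tikhonov Regularisation: Polynomial-Time Recovery of Generic $k$-Sparse Vectors from $k+1$ High-Precision Measurements with Integer Regressors

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies sparse linear models whose regressors are integers, as in genotype data, and whose coefficients are unknown real numbers. We give a deterministic polynomial-time method that solves a sequence of small Tikhonov problems over the integers. Suppose that the $k$ nonzero coefficients have bounded conditional densities, and that the data are accurate to order $k^2\log(2kH)$ bits, where $H$ bounds the regressors. Then, for every matrix and every support, the method finds a sparsest solution with high probability. If any $k+1$ columns are independent, it identifies the support. Thus $k+1$ measurements, the smallest possible number, suffice without any coherence or restricted isometry condition. For arbitrary coefficients, under a slightly stronger independence condition, the running time is controlled by the number of independent approximate integer relations among them. With polynomially many bits of accuracy, we also treat arbitrary Fourier samples of prime length and, for random integer matrices, dense vectors with $k$ continuous entries. The exponent 2 in the accuracy cannot be lowered unless low-density subset sum is easy. The tolerated noise is exponentially small, so the results concern the noiseless limit.**

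***Index Terms*—sparse representations, exact recovery, Tikhonov regularisation, lattice reduction.**

## I. Introduction

In many regression problems the regressors cannot be designed. In the prediction of HIV-1 drug resistance they are strongly correlated binary indicators of mutations. For this setting, Delgado, Chen and Middleton [1] proposed Stepwise Tikhonov Regularisation (STIR), which seeks the largest elements of an unknown vector. Their exact recovery guarantee, like those based on coherence [2] or restricted isometry [3], requires the columns to be suitably close to orthogonal. On their data it covers seven nonzero elements.

Identifiability requires far less. If any $k+1$ columns are independent, almost every $k$-sparse vector is determined by its measurements, and $k+1$ rows are enough [4], [5]. The decoder behind this fact searches through all supports. Efficient decoders that approach the limit use specially constructed matrices [6], [7]. For matrices with independent entries, $\ell_1$ minimisation and message passing stop at higher thresholds [6], [8].

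For arbitrary matrices, finding a sparsest solution is NP-hard [9]. Under a standard hypothesis it is hard to approximate within a factor $2^{\log^{1-\alpha}n}$, for any $\alpha>0$, even for binary matrices [10]. A conditional lower bound in terms of the condition number appears in [11]. On the positive side, [12] obtains small prediction error for arbitrary matrices when the support is random, with a sample size polynomial in $k$.

The current paper closes the gap between identifiability and computation for integer regressors and noiseless data. Both the matrix and the support may be chosen by an adversary. Only the nonzero values must be generic, and a random perturbation of size $\sigma$ achieves this at a cost polynomial in $\log(1/\sigma)$. To the best of our knowledge, no polynomial-time method was known to reach the limit $k+1$ for continuous coefficients and arbitrary integer matrices.

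The idea is short. Restricted to the unknown support, any $k+1$ rows of the matrix satisfy an integer relation, and the noiseless measurements satisfy the same relation. For generic coefficients, the measurements satisfy no other relation of comparable size. The relations can therefore be computed from the data, and they exclude every column outside the span of the true ones.

The tools have a history. Integer relations are found by lattice reduction [13], [14]. Nguyen and Stern [15] used short vectors orthogonal to one random combination of hidden binary vectors to find their span, and their attack is the closest precedent for our subspace step. Our union bounds follow the analysis of subset sum in [16], [17]. Testing columns against a signal subspace is standard when many measurement vectors are available [18], and perturbing a worst-case input is the approach of smoothed analysis [19]. Lattice methods also solve regression problems with *random* regressors when the coefficients are *rational* or belong to a known finite set [20], [21]. Here the regressors are discrete and arbitrary, while the coefficients are continuous and unknown.

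Section II states the problem and Section III presents the method. Section IV gives the recovery conditions, and Section V applies them. Section VI examines the required precision, and Section VII concludes. All proofs are in Appendix A.

*Notation and basic definitions:* $A_j$ is the $j$-th column of $A$. The matrix $A_{\mathcal S}$ collects the columns indexed by $\mathcal S$, and $V_{\mathcal S}$ is its range. The Euclidean norm is $\|x\|$, and $\|x\|_0$ is the number of nonzero elements of $x$. Logarithms are in base two. Running time counts bit operations.

## II. Problem formulation

We observe

$$y=Au+\eta, \tag{1}$$

where $A\in\mathbb Z^{m\times n}$ and $u\in\mathbb R^n$ vanishes outside an unknown set $\mathcal S$. We are given positive integers $k,H$ and a rational $\varepsilon>0$ such that

$$|\mathcal S|\le k,\qquad |A_{i,j}|\le H,\qquad \|\eta\|_\infty\le\varepsilon. \tag{2}$$

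The vector $y$ is rational, and its rounding error is part of $\eta$. The noise may depend on $u$ in any way. With noiseless data, $\log(1/\varepsilon)$ is simply the number of fractional bits that we read. Rational matrices are covered by clearing denominators.

*Definition 1:* Let $\phi\ge1$. A random vector $u$ is *$\phi$-generic on a fixed set $\mathcal S$* if it vanishes outside $\mathcal S$ and, for every $l\in\mathcal S$, the conditional density of $u_l$ given the other elements is at most $\phi$. □

Independent standard Gaussian values are $1$-generic. Arbitrary values become $(1/\sigma)$-generic after adding independent uniform perturbations on $[0,\sigma]$, with $\sigma\le1$.

One cannot hope for fewer than $k+1$ measurements. If $m\le k<n$ and any $m$ columns are independent, then every set of $k$ columns reproduces $y$.

## III. Stepwise Integer Tikhonov Regularisation

Fix an integer $q>k$. For a set $\mathcal I$ of at most $q$ rows, consider

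$$\mathcal P_{\mathcal I}:\quad \underset{0\ne z\in\mathbb Z^m,\ \operatorname{supp}z\subseteq\mathcal I}{\text{minimise}}\quad f(z):=|z^\top y|^2+\varepsilon^2\|z\|^2 .$$

This is a Tikhonov problem whose variable combines the measurements. Its cost is the squared length of $(z^\top y,\varepsilon z)$, which ranges over a lattice of rank at most $q$ with a rational basis.

We use a solver that returns a feasible $z$ with $f(z)\le\gamma^2\min f$. The LLL algorithm [13] does so in deterministic polynomial time with $\gamma=2^q$. The algorithm of [22] achieves $\gamma=1$ in time $2^{O(q)}$ times a polynomial. Define

$$M=\left\lfloor(qH)^{k/(q-k)}\right\rfloor,\qquad C=4\gamma q^2HM. \tag{3}$$

The method is given in Table I. Unless stated otherwise, $q=k+1$ and $\gamma=2^q$.

**TABLE I. Stepwise integer Tikhonov regularisation.**

1. Input: $A,y,k,H,\varepsilon$.
2. Set $\mathcal F=\{1,\dots,m\}$ and $\mathcal Z=\emptyset$.
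3. While $\mathcal F\neq\emptyset$:
   - (a) Let $\mathcal I$ consist of the first $\min\{q,|\mathcal F|\}$ elements of $\mathcal F$.
   - (b) Obtain $z$ by applying the solver to $\mathcal P_{\mathcal I}$.
   - (c) If $f(z)>(2\gamma qM\varepsilon)^2$, go to Step 4.
   - (d) Add $z$ to $\mathcal Z$, and delete from $\mathcal F$ one index $i$ with $z_i\ne0$.
4. Return $V=\{x:z^\top x=0\text{ for all }z\in\mathcal Z\}$ and $\hat{\mathcal S}=\{j:A_j\in V\}$.

The solver is called at most $m$ times, so the default method runs in polynomial time. Because each call uses at most $q$ rows, the precision that we need does not depend on $m$ or $n$. The subspace $V$ is computed without looking at $A$.

## IV. Exact Recovery Conditions

We first identify the only obstruction to recovery. It is a property of the nonzero values, and it involves the matrix only through $H$.

*Definition 2:* A *resonance* of $u$ is a nonzero $c\in\mathbb Z^{\mathcal S}$ with

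$$\|c\|_\infty\le C,\qquad |c^\top u_{\mathcal S}|\le C\varepsilon. \tag{4}$$

The *resonance rank* $d$ is the dimension of the span of all resonances. □

*Theorem 1:* Assume (1) and (2), where $u$ and $y$ may also be complex. For any $q>k$ and $\gamma\ge1$, the output of Table I satisfies

$$\dim V\le q-1,\qquad \dim(V+V_{\mathcal S})\le\dim V+d. \tag{5}$$

If $q=k+1$, then also $\dim V\le\dim V_{\mathcal S}$. In particular, $d=0$ implies $V\supseteq V_{\mathcal S}$, with equality when $q=k+1$. □

Generic vectors have no resonance once the data are precise enough.

*Lemma 1:* Let $u$ be $\phi$-generic on $\mathcal S$ and $0<\delta<1$. If

$$\varepsilon\le\frac{\delta}{\phi\,(3C)^{k+1}}, \tag{6}$$

then $d=0$ with probability at least $1-\delta$. □

For the default parameters, (6) asks for

$$\log(1/\varepsilon)\ \ge\ \log(\phi/\delta)+O\!\left(k^2\log(2kH)\right). \tag{7}$$

We can now state the main result.

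*Theorem 2:* Let $A$ be any integer matrix and $\mathcal S$ any support satisfying (2). Let $u$ be $\phi$-generic on $\mathcal S$, and assume (6). With probability at least $1-\delta$, the following hold for every noise vector allowed by (2).

- (a) Table I returns $V=V_{\mathcal S}$.
- (b) Let $\mathcal T\subseteq\hat{\mathcal S}$ index a basis of $V$. A linear program over the vectors supported on $\mathcal T$ gives an optimal solution $\hat x$ of
$$\text{minimise }\|x\|_0\quad\text{subject to}\quad\|y-Ax\|_\infty\le\varepsilon. \tag{8}$$
- (c) If any $k+1$ columns of $A$ are independent, then $\hat{\mathcal S}=\mathcal S$ and $\|\hat x-u\|_\infty\le2(kH)^k\varepsilon$.

The whole computation takes polynomial time. □

Part (b) makes no assumption on the geometry of the columns. Part (c) applies with $m=k+1$.

The next theorem removes the randomness. It shows how the cost grows as the coefficients become less generic.

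*Theorem 3:* Assume (1) and (2), with any real $u$, any $q>k$ and any $\gamma\ge1$. Put $t=q-1+2d$, and suppose that every set of at most $t+1$ columns is independent. Without knowing $d$, one run of Table I followed by at most $(n+1)^d$ linear programs finds $\hat x$ with

$$\|\hat x-u\|_\infty\le2(tH)^t\varepsilon .$$

□

*Remark 1:* The hard instances in [10] have all nonzero values equal to one, so $d\ge|\mathcal S|-1$. Theorems 2 and 3 show that many such coincidences are necessary for worst-case hardness. The noiseless simulations in [1] also use equal values, and are not explained by Theorem 2. □

*Remark 2:* Precision can be traded for time. Take $q=2k$ and $\gamma=1$, so that $C=4q^3H^2$. If any $2k$ columns are independent, Lemma 1 and Theorem 3 recover a $\phi$-generic vector in time $2^{O(k)}$ times a polynomial. Only $\log(\phi/\delta)+O(k\log(2kH))$ bits are then needed in (6). □

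## V. Applications

### A. The largest elements of a vector

We return to the question of [1]. A sufficiently small tail can be treated as noise.

*Corollary 1:* Let $u=u'+u''$, where $u'$ is $\phi$-generic on a set $\mathcal S$ of size $p$ and $u''$ vanishes on $\mathcal S$. Suppose that any $p+1$ columns of the integer matrix $A$ are independent, that (6) holds with $k=p$, and that

$$\|\eta\|_\infty+H\|u''\|_1\le\varepsilon.$$

With probability at least $1-\delta$, the set $\hat{\mathcal S}$ consists exactly of the locations of the $p$ largest elements of $u$ in magnitude. □

No gaps between the $p$ leading elements are required. The gap between them and the tail must be exponentially large.

### B. Random binary regressors

*Corollary 2:* Let the entries of $A$ be independent and uniform on $\{0,1\}$, or on $\{-1,1\}$. Let $u$ be independent of $A$ and $\phi$-generic on $\mathcal S$, with $|\mathcal S|\le k$. Assume (1), (2) and (6) with $H=1$. If

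$$m\ge k+\log(n/\delta),$$

then $\hat{\mathcal S}=\mathcal S$ and $\|\hat x-u\|_\infty\le2k^k\varepsilon$ with probability at least $1-2\delta$. □

When $k/n$ tends to a positive constant, this gives $m/k\to1$. For noiseless binary measurements of continuous signals, the thresholds of $\ell_1$ minimisation and message passing are therefore not barriers to polynomial-time recovery.

### C. Arbitrary Fourier samples

For prime $n$, Chebotarev's theorem states that every square submatrix of the discrete Fourier matrix is nonsingular [23]. Prony's method gives efficient recovery from consecutive frequencies. The following result allows any frequencies.

*Theorem 4:* Let $n\ge3$ be prime, let $k<n$, and let $A$ consist of any $k+1$ distinct rows of the $n\times n$ Fourier matrix. Let $u\in\mathbb C^n$ vanish outside $\mathcal S$, with $|\mathcal S|\le k$. Suppose that, conditionally on $\operatorname{Im}u$, the vector $\operatorname{Re}u$ is $\phi$-generic on $\mathcal S$. There is an absolute constant $c_0$ such that, if $\|\eta\|_\infty\le\varepsilon$ and

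$$\log(1/\varepsilon)\ge\log(\phi/\delta)+c_0(kn)^2\log(kn),$$

then $\mathcal S$ is recovered in polynomial time with probability at least $1-\delta$. □

### D. Dense vectors with few continuous elements

The remaining elements of $u$ need not be zero, or even small, if they are discrete.

*Theorem 5:* Let $u=v+w$, where $v$ is $\phi$-generic on $\mathcal S$ and $|\mathcal S|\le k<n$. Let $w\in\mathbb Z^n$ be a fixed unknown vector that vanishes on $\mathcal S$, with $\|w\|_\infty\le W$ for a known integer $W\ge1$. Put $X=2^{n+1}(n+1)W^2$.

Let $A$ have $k+1$ rows, with entries that are uniform on $\{1,\dots,H\}$ and independent of each other and of $u$. There is an absolute constant $c_1$ such that, if $\|\eta\|_\infty\le\varepsilon$ and

$$H\ge(3X)^n/\delta,\qquad \log(1/\varepsilon)\ge\log(\phi/\delta)+c_1k^2\log(nHW),$$

then the following holds with probability at least $1-3\delta$. A polynomial-time algorithm finds $\mathcal S$ and $w$ exactly, and finds $v$ with error at most $2(kH)^k\varepsilon$ in each element. □

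All bit lengths in this theorem are polynomial. Consider a signal with independent, identically distributed elements, each drawn from a bounded density with probability $\rho$ and from finitely many rational values otherwise. After rescaling, Theorem 5 recovers it from $\rho n+o(n)$ noiseless measurements. This is the information dimension limit of Wu and Verdú [5], attained here by an efficient decoder and a matrix with independent, identically distributed entries.

## VI. How much precision is needed?

The quadratic term in (7) is large. We now show that its exponent is tied to a classical problem.

In *subset sum with $b$-bit weights*, a vector $x\in\{0,1\}^k$ is fixed. We receive independent uniform weights $w_1,\dots,w_k\in\{0,\dots,2^b-1\}$ together with $x^\top w$, and must find $x$. Lattice reduction succeeds when $b$ is a sufficiently large multiple of $k^2$ [16], [17]. We know of no polynomial-time algorithm for $b=\lceil k^\beta\rceil$ with fixed $1<\beta<2$.

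Let $A^\star$ be the binary $(k+1)\times2k$ matrix with columns $(e_l;0)$ and $(e_l;1)$, where $e_1,\dots,e_k$ are the unit vectors. Let $\mathcal S_x$ select the columns $(e_l;x_l)$, and let the values on $\mathcal S_x$ be independent and uniform on $[0,1]$.

*Theorem 6:* For this model the following hold.

- (a) Exhaustive search finds $\mathcal S_x$ with probability at least $1-2^{k+2}(k+1)\varepsilon$.
- (b) Table I finds $\mathcal S_x$ with probability at least $1-\delta$ under (6), with $H=\phi=1$.
- (c) Suppose that a polynomial-time algorithm finds $\mathcal S_x$ with probability at least $1/2$, for every $x$ and every noise, possibly depending on $u$, with $\|\eta\|_\infty\le k2^{-b}$. Then subset sum with $b$-bit weights can be solved in randomised polynomial time with probability at least $1/2$. □

For this matrix, $k+O(\log k)$ bits determine the support, and $O(k^2\log k)$ bits make it efficiently computable. If subset sum is hard in the range above, no polynomial-time method for all binary matrices can replace the exponent 2 in (7) by a smaller constant.

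## VII. Conclusions

For integer regressors and generic coefficients, noiseless sparse recovery can be solved in polynomial time for every matrix and support, and $k+1$ measurements suffice when any $k+1$ columns are independent. Correlation between the regressors creates no computational obstacle in this setting.

The method needs exponentially small noise, so it is not suitable for assay data such as those in [1]. Theorem 6 gives conditional evidence that this cost is unavoidable for a guarantee covering all binary matrices. We have not determined whether the factor $\log(2kH)$ in (7) is necessary.

## Appendix A. Technical details

We use Siegel's lemma [24, Lemma 2.9.1]. If an integer $r\times t$ matrix $B$ has entries bounded in magnitude by $H\ge1$, and $t>r$, then some nonzero $z\in\mathbb Z^t$ satisfies

$$Bz=0,\qquad \|z\|_\infty\le(tH)^{r/(t-r)}. \tag{9}$$

We also need a bound on the conditioning of integer matrices.

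*Lemma 2:* Suppose that $A_{\mathcal T}$ has at most $t$ columns, which are independent and have integer entries bounded in magnitude by $H$. Then $\|x\|_\infty\le(tH)^t\|A_{\mathcal T}x\|_\infty$ for every $x$. □

*Proof of Lemma 2:* Let $s=|\mathcal T|\ge1$ and choose a nonsingular $s\times s$ submatrix. Its determinant has magnitude at least one, and its cofactors have magnitude at most $(s-1)!H^{s-1}$. Each row of its inverse therefore has absolute sum at most $s!H^{s-1}\le(tH)^t$. ■

*Proof of Theorem 1:* We first show that a short relation among the rows of $A_{\mathcal S}$ prevents the algorithm from stopping. Suppose that $z^\star\ne0$ is an integer vector supported on $\mathcal I$, with $A_{\mathcal S}^\top z^\star=0$ and $\|z^\star\|_\infty\le M$. Then $(z^\star)^\top y=(z^\star)^\top\eta$, so

$$f(z^\star)\le(qM\varepsilon)^2+qM^2\varepsilon^2\le(2qM\varepsilon)^2 .$$

The vector returned by the solver then has cost at most $(2\gamma qM\varepsilon)^2$, and is added to $\mathcal Z$.

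Let $r=\dim V_{\mathcal S}\le k$. If $|\mathcal F|\ge q$, such a $z^\star$ exists by (9). Hence $|\mathcal F|\le q-1$ at termination.

If $q=k+1$ and $|\mathcal F|>r$, then $\mathcal I$ contains at least $r+1$ rows. Apply (9) to $r+1$ of these rows and to $r$ columns that span $V_{\mathcal S}$. This gives a relation with

$$\|z^\star\|_\infty\le((r+1)H)^r\le M.$$

Hence $|\mathcal F|\le r$ at termination in this case.

Each vector added to $\mathcal Z$ is nonzero at an index where all later vectors vanish. These vectors are therefore independent, and

$$\dim V=m-|\mathcal Z|=|\mathcal F|.$$

This proves both bounds on $\dim V$.

Next, take $z\in\mathcal Z$ and put $c=A_{\mathcal S}^\top z$. By Step 3(c),

$$|z^\top y|\le2\gamma qM\varepsilon,\qquad \|z\|_1\le q\|z\|\le2\gamma q^2M.$$

Consequently $\|c\|_\infty\le H\|z\|_1\le C$, and

$$|c^\top u_{\mathcal S}|\le|z^\top y|+\varepsilon\|z\|_1\le C\varepsilon .$$

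Since $c$ is an integer vector, it is either zero or a resonance.

Let $Z$ have the vectors of $\mathcal Z$ as its columns. We have shown that $\operatorname{rank}(Z^\top A_{\mathcal S})\le d$. As $V=\ker Z^\top$, this rank equals $\dim(V+V_{\mathcal S})-\dim V$, which completes (5). ■

*Proof of Lemma 1:* Fix a nonzero $c\in\mathbb Z^{\mathcal S}$ and an index $l$ with $c_l\ne0$. Condition on all elements except $u_l$. The inequality $|c^\top u_{\mathcal S}|\le C\varepsilon$ confines $u_l$ to an interval of length at most $2C\varepsilon$, so its probability is at most $2\phi C\varepsilon$.

There are at most $(2C+1)^k\le(3C)^k$ vectors to consider. A union bound gives $\Pr(d>0)\le\phi\varepsilon(3C)^{k+1}\le\delta$. ■

*Proof of Theorem 2:* Work on the event $d=0$, which does not involve $\eta$. Part (a) follows from Theorem 1.

For (b), let $r=\dim V_{\mathcal S}$. Since $\mathcal S\subseteq\hat{\mathcal S}$, a set $\mathcal T$ as described exists, and it has $r$ elements. Its span contains $Au$, so the linear program is feasible.

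Suppose that some $x$ feasible for (8) has $\|x\|_0<r$. Choose $r$ independent rows of $A_{\mathcal S}$. By (9), there is a nonzero integer $z$, supported on these rows and orthogonal to all columns used by $x$, with

$$\|z\|_\infty\le(rH)^{r-1}\le M.$$

Independence of the rows gives $c:=A_{\mathcal S}^\top z\ne0$. Moreover, $\|c\|_\infty\le qHM\le C$ and

$$|c^\top u_{\mathcal S}|=|z^\top(Au-Ax)|\le2qM\varepsilon\le C\varepsilon.$$

Thus $c$ is a resonance, a contradiction.

For (c), no column outside $\mathcal S$ can lie in $V_{\mathcal S}$, so $\hat{\mathcal S}=\mathcal T=\mathcal S$. Apply Lemma 2 to $\hat x-u$, using $\|A(\hat x-u)\|_\infty\le2\varepsilon$. ■

*Proof of Theorem 3:* Enumerate the sets $\mathcal J\subseteq\{1,\dots,n\}$ in order of increasing size. For each one, form

$$\mathcal T_{\mathcal J}=\{j:A_j\in V+V_{\mathcal J}\}.$$

Test whether some $\hat x$ supported on $\mathcal T_{\mathcal J}$ satisfies $\|y-A\hat x\|_\infty\le\varepsilon$, and return the first solution found.

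By (5), some $\mathcal J\subseteq\mathcal S$ of size at most $d$ satisfies $V+V_{\mathcal J}\supseteq V_{\mathcal S}$. The vector $u$ is feasible for this set. The search therefore stops at a set $\mathcal J$ of size at most $d$, after at most $(n+1)^d$ tests.

For that set, all columns indexed by $\mathcal T_{\mathcal J}\cup\mathcal S$ lie in $V+V_{\mathcal S}+V_{\mathcal J}$. This space has dimension at most $q-1+2d=t$. By hypothesis it contains at most $t$ columns of $A$, and they are independent. Lemma 2 applied to $\hat x-u$ gives the result. ■

*Proof of Corollary 1:* Apply Theorem 2 to $u'$ with noise $\eta+Au''$, obtaining $\hat{\mathcal S}=\mathcal S$. On the event $d=0$, no unit vector is a resonance. Hence $|u'_l|>C\varepsilon\ge\|u''\|_\infty$ for every $l\in\mathcal S$. ■

*Proof of Corollary 2:* The vectors of a fixed $r$-dimensional subspace are determined by some $r$ of their coordinates. A random binary column thus lies in that subspace with probability at most $2^{r-m}$, an observation of Odlyzko [25].

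Apply this to each column in $\mathcal S$ and the span of its predecessors in $\mathcal S$, and to each remaining column and $V_{\mathcal S}$. Except with probability $n2^{k-m}\le\delta$, the columns of $A_{\mathcal S}$ are independent and $V_{\mathcal S}$ contains no other column. Theorem 2(a) and Lemma 2 finish the proof. ■

*Proof of Theorem 4:* We construct an integer instance. Write $\zeta=e^{2\pi\mathrm i/n}$ and $A_{i,j}=\zeta^{t_ij}$. The numbers $1,\zeta,\dots,\zeta^{n-2}$ form a basis of $\mathbb Q(\zeta)$ over $\mathbb Q$.

For $0\le a,b\le n-2$, let $B_{(a,i),(b,j)}$ be the coefficient of $\zeta^b$ in the expansion of $\zeta^aA_{i,j}$. It belongs to $\{0,1,-1\}$. Put $v_{(b,j)}=\zeta^bu_j$. Then

$$(Bv)_{(a,i)}=\zeta^a(Au)_i,$$

and $v$ is supported on the blocks $j\in\mathcal S$, which contain at most $K=k(n-1)$ indices.

Round each $\zeta^ay_i$ to within $\varepsilon$. Run Table I on the resulting complex data and the matrix $B$, with parameters $K$, $H=1$ and $2\varepsilon$. The corresponding constant satisfies $\log C=O(K\log K)$.

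Fix a nonzero integer vector $c$ on these blocks with $\|c\|_\infty\le C$. Then

$$c^\top v=\sum_{l\in\mathcal S}\alpha_lu_l,\qquad \alpha_l=\sum_bc_{(b,l)}\zeta^b,$$

and some $\alpha_l$ is nonzero. The product of its $n-1$ Galois conjugates is a nonzero integer, and each has modulus at most $nC$. Hence $|\alpha_l|\ge(nC)^{-n}$.

Condition on everything except $\operatorname{Re}u_l$. The probability that $|c^\top v|\le2C\varepsilon$ is at most $4\phi C\varepsilon(nC)^n$. A resonance therefore exists with probability at most

$$(3C)^K\,4\phi C\varepsilon(nC)^n,$$

which is at most $\delta$ when $c_0$ is large enough. If there is no resonance, Theorem 1 shows that $V$ is the span of the blocks of $B$ indexed by $\mathcal S$.

It remains to show that no other block lies entirely in $V$. Let $j\notin\mathcal S$. By Chebotarev's theorem, there is $\lambda\in\mathbb Q(\zeta)^{k+1}$ with $\lambda^\top A_{\mathcal S}=0$ and $\lambda^\top A_j\ne0$. Write $\lambda_i=\sum_az_{(a,i)}\zeta^a$ with $z$ rational. For every $l$,

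$$\lambda^\top A_l=\sum_b(z^\top B)_{(b,l)}\,\zeta^b .$$

Thus $z$ annihilates $V$ but does not annihilate block $j$. Returning the indices of the blocks contained in $V$ gives $\mathcal S$. ■

*Proof of Theorem 5:* Append the constant one to the data:

$$\begin{pmatrix}y\\1\end{pmatrix}=B\begin{pmatrix}v_{\mathcal S}\\1\end{pmatrix}+\begin{pmatrix}\eta\\0\end{pmatrix},\qquad B=\begin{pmatrix}A_{\mathcal S}&Aw\\0&1\end{pmatrix}.$$

The integer matrix $B$ has at most $k+1$ columns, and its entries are bounded by $nHW$. Although $B$ is unknown, Table I can compute $V$ with these parameters, since that step does not use the matrix.

For $c_1$ large enough, (6) holds for this instance, and in particular $C\varepsilon<1$. A resonance must then have a nonzero coefficient on some $v_l$. The proof of Lemma 1 applies, so $V=\operatorname{range}B$ except with probability $\delta$. From $V$ we obtain

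$$V_{\mathcal S}=\{x:(x;0)\in V\}.$$

Choose a nonzero integer vector $z$ orthogonal to $V_{\mathcal S}$, by Gaussian elimination from its reduced row echelon basis. Then $z$ has polynomial bit length and is a function of $A_{\mathcal S}$ alone. Put $g=A^\top z$. Any $(x;1)\in V$ satisfies $x-Aw\in V_{\mathcal S}$, so we can compute

$$\tau:=z^\top x=g^\top w.$$

The rest is the argument of [16], [17], [20]. Fix a nonzero integer vector $h$ that vanishes on $\mathcal S$, and choose $i,j$ with $z_ih_j\ne0$. Given all other entries of $A$, at most one value of $A_{i,j}$ makes $g^\top h=0$. Except with probability $(2X+1)^n/H\le\delta$, we therefore have

$$g^\top h\ne0\quad\text{for all such }h\text{ with }\|h\|_\infty\le X. \tag{10}$$

In particular, $\mathcal S=\{j:g_j=0\}$.

Consider the lattice of integer pairs $(x,x_0)$ such that $x$ vanishes on $\mathcal S$ and $g^\top x=x_0\tau$. A basis can be computed in polynomial time. The lattice contains $(w,1)$, so LLL finds a nonzero pair of length at most $2^n(n+1)W$.

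The vector $h=x-x_0w$ satisfies $g^\top h=0$ and $\|h\|_\infty\le X$. By (10) it is zero. Thus $x_0\ne0$ and $w=x/x_0$.

Finally, a fixed $|\mathcal S|\times|\mathcal S|$ minor of $A_{\mathcal S}$ is a nonzero polynomial of degree at most $k$ in the entries. By the Schwartz–Zippel lemma, it vanishes with probability at most $k/H\le\delta$. When it does not vanish, fit $y-Aw$ to within $\varepsilon$ using the columns in $\mathcal S$, and apply Lemma 2. ■

*Proof of Theorem 6:* Write the nonzero values as $u_1,\dots,u_k$, so that $y=(u;x^\top u)+\eta$.

For (a), search for $x'\in\{0,1\}^k$ with

$$\Big|y_{k+1}-\sum_{l=1}^kx'_ly_l\Big|\le(k+1)\varepsilon .$$

The true $x$ passes. Any other $x'$ passes only if $|(x-x')^\top u|\le2(k+1)\varepsilon$, which has probability at most $4(k+1)\varepsilon$. Take a union bound over $x'$.

For (b), a vector of $V_{\mathcal S_x}$ is determined by its first $k$ coordinates. Hence $(e_l;1-x_l)\notin V_{\mathcal S_x}$, and Theorem 2(a) gives $\hat{\mathcal S}=\mathcal S_x$.

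For (c), given a subset sum instance, supply the data $y=2^{-b}(w;x^\top w)$. Let $\xi_1,\dots,\xi_k$ be independent and uniform on $[0,1]$, and set $u_l=2^{-b}(w_l+\xi_l)$. These values are independent and uniform on $[0,1]$, and

$$\|y-(u;x^\top u)\|_\infty\le k2^{-b}.$$

The algorithm therefore returns $\mathcal S_x$, and hence $x$, with probability at least $1/2$. ■
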